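\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\CAT}{\operatorname{CAT}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{``Lion-Man'', Gromov Hyperbolicity and Fixed Point Properties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the domains in which the lion always wins the discrete lion and man game, without assuming local compactness, completeness or boundedness. In a class of geodesic spaces that contains all $\CAT(0)$ spaces and all convex subsets of uniformly convex normed spaces, the lion always wins if and only if the domain is Gromov hyperbolic with empty boundary. This is also equivalent to a coarse fixed point property for set-valued Lipschitz mappings. The main new point is that the success of the lion forces hyperbolicity. We show in addition that an absolute retract has the fixed point property for continuous mappings exactly when it contains no closed topological ray.
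\end{abstract}

{\small {\sl Keywords}: Geodesic space, lion and man game, Gromov hyperbolicity, fixed point property, ray.}

\section{Introduction}

Rado's problem asks whether a lion can catch an equally fast man in a circular arena. If the arena is replaced by a geodesic space, the answer reflects the geometry of that space. We consider the discrete pursuit studied by Alexander, Bishop and Ghrist \cite{ABG}, with the capture criterion of L\'opez-Acedo, Nicolae and Pi\k{a}tek \cite{LNP1}. A step size $D>0$ is fixed. In each round the lion advances a distance $D$ from his position $L_i$ towards the position $M_i$ of the man, stopping at $M_i$ if it is closer, and the man moves by at most $D$. The lion wins if $d(L_{i+1},M_i)\to0$. We call this the Lion-Man game.

The problem of describing the domains where the lion always wins goes back to \cite{ABG}. For complete $\CAT(0)$ spaces the answer proposed there was compactness, but Ba\v{c}\'ak \cite{Bac} found an unbounded counterexample. The main theorem of \cite{LNP1} settles the locally compact case: for a closed, strongly convex subset of a complete, locally compact, uniquely geodesic space, compactness, the fixed point property for continuous mappings and the success of the lion are equivalent (see also \cite{Yuf}). Two later results go beyond local compactness, each under a global assumption on the domain. Kohlenbach, L\'opez-Acedo and Nicolae \cite{KLN} proved that the lion wins in every \emph{bounded} domain with the uniform betweenness property. L\'opez-Acedo, Nicolae and Pi\k{a}tek \cite[Theorem 4.3]{LNP2} proved that in a complete $\CAT(0)$ space which is \emph{Gromov hyperbolic}, the success of the lion is equivalent to the absence of geodesic rays, and to the fixed point property for nonexpansive mappings.

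We remove these global assumptions. It turns out that hyperbolicity is a consequence of the success of the lion.

\begin{theorem}\label{main}
Let $A$ be a uniformly uniquely geodesic space with the uniform betweenness property. The following statements are equivalent:
\begin{itemize}
\item[(i)] $A$ is Gromov hyperbolic and its boundary is empty;
\item[(ii)] $A$ has the coarse fixed point property for set-valued Lipschitz mappings;
\item[(iii)] every Lion-Man game in $A$ is won by the lion.
\end{itemize}
\end{theorem}

The two hypotheses come from \cite{KLN}. They hold in all $\CAT(0)$ spaces and in all convex subsets of uniformly convex normed spaces. In particular, the problem from \cite{ABG} has the following answer for the Lion-Man game: \emph{the lion always wins in a complete $\CAT(0)$ space if and only if the space is Gromov hyperbolic and contains no geodesic ray.} The characterization of the success of the lion in \cite{LNP1} is also recovered. Indeed, a domain of the kind considered there either contains a geodesic ray, along which the man escapes, or is compact, in which case it satisfies both hypotheses and (i).

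Section \ref{sec-geom} contains the definitions and two geometric lemmas. One produces boundary points in hyperbolic spaces, and the other produces large loops in spaces that are not hyperbolic.

Section \ref{sec-fpp} is devoted to fixed points. Theorem \ref{thm-coarse} shows that (i) and (ii) are equivalent in every geodesic space. Without local compactness, the fixed point property for continuous mappings is independent of the game, and it needs its own characterization. Theorem \ref{thm-ray} provides one for all absolute retracts, hence for all $\CAT(0)$ spaces: the property holds exactly when there is no closed topological ray.

Section \ref{sec-game} treats the game. Its main result, Theorem \ref{thm-game}, shows that (iii) implies (i) as soon as \emph{short} geodesics are uniformly unique. To escape, the man must change course infinitely often while losing only a summable amount of his lead. We show that he can do this by following almost shortest paths for slowly varying conformal changes of the metric. No curvature bound and no estimate on the moduli are needed. For comparison, Chalopin, Chepoi, Papasoglu and Pecatte \cite{CCPP} derived the hyperbolicity of a graph from the success of a cop who is strictly slower than the robber. Here the speeds are equal and the strategy of the pursuer is prescribed.

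\section{Convexity and hyperbolicity in geodesic spaces}\label{sec-geom}

Our general reference is \cite{BH}. All spaces are nonempty. Throughout, $(A,d)$ is a geodesic space, $[x,y]$ denotes a geodesic segment from $x$ to $y$, and $B(x,r)$ is an \emph{open} ball. A convex subset of a geodesic space is regarded as a space in its own right. Paths in $A$ are rectifiable and parametrized by arc length, and we use the same symbol for a path and its image. The {\it Gromov product} is
\[(x|y)_o=\tfrac12\big(d(o,x)+d(o,y)-d(x,y)\big).\]
The next two definitions are equivalent reformulations of those in \cite{KLN}.

\begin{definition}
The space $A$ is {\it uniformly uniquely geodesic at scale} $b>0$ if for every $\eps>0$ there is $\theta>0$ such that
\[d(x,y)\le b,\quad d(x,z)+d(z,y)\le d(x,y)+\theta\quad\Longrightarrow\quad\dist(z,[x,y])\le\eps\]
for all $x,y,z\in A$ and every choice of $[x,y]$. It is {\it uniformly uniquely geodesic} if this holds at every scale.
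\end{definition}

The condition at scale $b$ implies that points at distance at most $b$ are joined by only one geodesic. By comparison with the model plane, a geodesic $\CAT(\kappa)$ space satisfies it at small scales, whatever the value of $\kappa$.

\begin{definition}
The space $A$ has the {\it uniform betweenness property} if the following holds for all sequences $(x_i),(y_i),(z_i),(w_i)$ whose six mutual distances are bounded and bounded away from $0$: if $(x_i|z_i)_{y_i}\to0$ and $(y_i|w_i)_{z_i}\to0$, then $(x_i|w_i)_{z_i}\to0$.
\end{definition}

Both properties pass to convex subsets. By \cite[Sections 2 and 3]{KLN}, both hold in $\CAT(0)$ spaces, in uniformly convex normed spaces, and in compact uniquely geodesic spaces with the betweenness property. For convex sets, the betweenness property is equivalent to strong convexity \cite[Proposition 2.4]{LNP1}.

We say that $A$ is {\it $\delta$-hyperbolic} if $(x|z)_o\ge\min\{(x|y)_o,(y|z)_o\}-\delta$ for all $x,y,z,o\in A$. In that case,
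\begin{equation}\label{eq-hyp}
(x|z)_o\le a\quad\text{and}\quad(x|y)_o>a+\delta\quad\Longrightarrow\quad(y|z)_o\le a+\delta.
\end{equation}
The space is {\it (Gromov) hyperbolic} if it is $\delta$-hyperbolic for some $\delta\ge0$. Equivalently, for some $\Delta\ge 0$ all geodesic triangles are {\it $\Delta$-slim}, meaning that each side lies within distance $\Delta$ of the union of the other two \cite[Chapter III.H.1]{BH}. A sequence $(z_n)$ {\it converges at infinity} if $(z_n|z_m)_o\to\infty$ as $n,m\to\infty$, a condition that does not depend on $o$. A hyperbolic space has {\it empty boundary} if no sequence converges at infinity. Bounded spaces are hyperbolic with empty boundary, while a geodesic ray gives a sequence converging at infinity.

The first lemma is a standard local-to-global principle which goes back to Gromov \cite{Gro}.

\begin{lemma}\label{lem-chain}
Let $A$ be $\delta$-hyperbolic and $C\ge0$. Suppose that $(x_{n-1}|x_{n+1})_{x_n}\le C$ and $d(x_{n-1},x_n)\ge2C+3\delta+1$ for all $n\ge1$. Then $(x_n)$ converges at infinity.
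\end{lemma}

\begin{proof}
We claim that $(x_0|x_{n+1})_{x_n}\le C+\delta$ for all $n\ge0$. This is trivial for $n=0$. If it holds for $n-1$, then
\begin{equation}\label{eq-chain}
(x_{n-1}|x_0)_{x_n}=d(x_{n-1},x_n)-(x_0|x_n)_{x_{n-1}}>C+2\delta,
\end{equation}
and \eqref{eq-hyp} gives it for $n$. The claim implies $d(x_0,x_{n+1})\ge d(x_0,x_n)+1$. Applied to the finite sequence $x_m,x_{m-1},\dots,x_0$, the same induction gives $(x_{n-1}|x_m)_{x_n}\le C+\delta$ for $m\ge n\ge1$. By \eqref{eq-chain} and \eqref{eq-hyp} we get $(x_0|x_m)_{x_n}\le C+2\delta$. Hence
\[(x_n|x_m)_{x_0}=d(x_0,x_n)-(x_0|x_m)_{x_n}\ge n-C-2\delta.\qedhere\]
\end{proof}

\begin{definition}
A {\it detour} with center $p$ and radius $\rho>0$ consists of a geodesic $\sigma:[-\rho,\rho]\to A$ with $\sigma(0)=p$ and a path $\beta$ of length at most $66\rho$ which joins $\sigma(\rho)$ to $\sigma(-\rho)$ and misses $B(p,\rho)$.
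\end{definition}

It is known that the failure of hyperbolicity is detected by short paths around large balls (see Bonk \cite{Bon}). We include a proof of the form that we need.

\begin{lemma}\label{lem-detour}
If $A$ is not hyperbolic and $o\in A$, then there are detours of arbitrarily large radius $\rho$ whose center $p$ satisfies $d(o,p)\ge\rho$.
\end{lemma}

\begin{proof}
Take a geodesic triangle with vertices $x,y,z$, and let $R$ be the least number for which it is $R$-slim. We can make $R$ as large as we wish. After relabeling, some $p\in[x,y]$ is at distance $R$ from $Y=[x,z]\cup[y,z]$. Parametrize $[x,y]$ by a geodesic $\sigma$ with $\sigma(0)=p$. We first join $\sigma(R)$ to $\sigma(-R)$ outside $B(p,R)$ by a path of length at most $32R$.

From $\sigma(R)$, follow $[x,y]$ away from $p$ until reaching a vertex or $\sigma(2R)$. In the second case, continue along a shortest segment to $Y$. Do the same from $\sigma(-R)$. These two paths miss $B(p,R)$, have length at most $2R$, and end at points $v,v'\in Y$ within $3R$ of $p$. If $v,v'$ both lie on $[x,z]$ or both on $[y,z]$, we join them along that side. Otherwise, name them so that $v\in[x,z]$ and $v'\in[y,z]$.

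If $d(v,z)\le10R$, put $q=q'=z$. If not, take $q$ on $[x,z]$ between $v$ and $z$ with $d(v,q)=10R$, and take $q'\in[x,y]\cup[y,z]$ with $d(q,q')\le R$. Then $[q,q']$ misses $B(p,R)$ because $d(p,q)\ge7R$. If $q'$ were on $[x,y]$, we would have $d(x,q')\ge d(x,v)+9R\ge d(x,p)+6R$, and so
\[d(y,q')\le d(y,p)-6R\le d(y,v')-3R,\qquad d(q',z)\le d(v,z)-9R\le d(v',z)-3R.\]
Adding these inequalities contradicts $v'\in[y,z]$. Thus $q'\in[y,z]$. Now go from $v$ to $q$ along $[x,z]$, then to $q'$, and then to $v'$ along $[y,z]$. This path has length at most $10R+R+17R$, which gives the required total of $32R$.

One of the points $\sigma(\pm R/2)$, say $\sigma(R/2)$, is at distance at least $R/2$ from $o$. The geodesic $\sigma|_{[0,R]}$ and the path just constructed, extended by $\sigma|_{[-R,0]}$, form a detour with this center and radius $R/2$.
\end{proof}

\section{Fixed point properties and noncompact sets}\label{sec-fpp}

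Plunkett \cite{Plu} proved that a Peano continuum has the fixed point property for continuous set-valued mappings if and only if it is a dendrite. Our first result can be seen as a large-scale analogue of this. Let $\mathcal K(A)$ be the space of nonempty compact subsets of $A$ with the Hausdorff metric.

\begin{definition}
The space $A$ has the {\it coarse fixed point property} (for set-valued Lipschitz mappings) if for every $k>0$ there is $c\ge0$ such that each $k$-Lipschitz mapping $F:A\to\mathcal K(A)$ admits a point $x$ with $\dist(x,F(x))\le c$.
\end{definition}

\begin{theorem}\label{thm-coarse}
A geodesic space $A$ has the coarse fixed point property if and only if it is hyperbolic with empty boundary.
\end{theorem}

\begin{proof}
Suppose first that $A$ is $\delta$-hyperbolic with empty boundary. Put $l=5\delta+1$, and assume that a $k$-Lipschitz mapping $F$ satisfies $\dist(x,F(x))>(k+1)l$ for all $x$. Starting with any $x_0$ and $y_0\in F(x_0)$, choose $x_{n+1}\in[x_n,y_n]$ with $d(x_n,x_{n+1})=l$, and then $y_{n+1}\in F(x_{n+1})$ with $d(y_n,y_{n+1})\le kl$. For $n\ge1$,
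\[(y_{n-1}|y_n)_{x_n}\ge d(x_n,y_n)-kl\ge l,\qquad(y_n|x_{n+1})_{x_n}=l,\]
so $(y_{n-1}|x_{n+1})_{x_n}\ge l-\delta>\delta$. As $(y_{n-1}|x_{n-1})_{x_n}=0$, \eqref{eq-hyp} gives $(x_{n-1}|x_{n+1})_{x_n}\le\delta$. By Lemma \ref{lem-chain}, $(x_n)$ converges at infinity, a contradiction. Hence $c=(k+1)l$ works.

Suppose next that $A$ is $\delta$-hyperbolic and that $(z_n)$ converges at infinity. Passing to a subsequence, we may assume $(z_n|z_m)_o\ge n$ for $m\ge n\ge 0$. Take $x_n\in[o,z_n]$ with $d(o,x_n)=n$. Then $(x_n|x_{n+1})_o\ge n-2\delta$, that is, $d(x_n,x_{n+1})\le k:=1+4\delta$. So there is a $k$-Lipschitz mapping $\gamma:[0,\infty)\to A$ with $\gamma(n)=x_n$, and it satisfies $d(o,\gamma(t))\ge t-k$. For every $c\ge0$, the $k$-Lipschitz mapping $x\mapsto\gamma(d(o,x)+c+k+1)$ moves each point by more than $c$. Thus the coarse fixed point property fails.

Finally, suppose that $A$ is not hyperbolic. Take a detour $(\sigma,\beta)$ with center $p$ and radius $7R$. Let $\gamma:\R\to A$ be the periodic parametrization of the loop $\sigma\cup\beta$ by arc length which extends $\sigma$. Its period $P$ lies in $[28R,476R]$. For $x\in A$ put
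\[s=s(x)=d(x,p),\qquad t=t(x)=7R-d(x,\sigma(7R)).\]
These functions are $1$-Lipschitz, $|t|\le s$, and $t(\sigma(\tau))=\tau$. When $s\le6R$, put
\[w=w(x)=\max\{0,\,2R-d(x,\sigma(t))\},\qquad G(x)=\gamma([t+w-P,\,t-w]).\]
A point of $G(x)$ either lies on $\beta$, and is then at distance at least $R$ from $x$, or has the form $\sigma(\tau)$ with $|\tau-t|\ge w$. In the second case $|\tau-t|\le d(x,\sigma(\tau))$, whence
\[2R\le w+d(x,\sigma(t))\le2|\tau-t|+d(x,\sigma(\tau))\le3d(x,\sigma(\tau)).\]
Therefore $\dist(x,G(x))\ge2R/3$.

We now shrink $G(x)$ to $\{p\}$ as $s$ increases from $5R$ to $6R$. Let $\psi(\tau)=\tau$ for $\tau\ge3R$ and $\psi(\tau)=\tau+P$ for $\tau\le-3R$, and let $\psi$ be affine on $[-3R,3R]$. For $5R\le s\le6R$, the interval $I(x)=[\psi(t)+w-P,\,\psi(t)-w]$ contains $0$. Moreover $\gamma(I(x))=G(x)$: this follows from periodicity if $|t|\ge3R$, and otherwise $w=0$ and both sets are the whole loop. Define
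\[F(x)=\begin{cases}
G(x)&\text{if }s\le5R,\\
\gamma\big((6-s/R)\,I(x)\big)&\text{if }5R\le s\le6R,\\
\{p\}&\text{if }s\ge6R.
\end{cases}\]
The formulas agree on the overlaps. In each region, $F(x)$ is the image under $\gamma$ of an interval whose endpoints are $k_0$-Lipschitz functions of $x$, where $k_0$ is an absolute constant because $P\le476R$. Since $A$ is geodesic, $F$ is $k_0$-Lipschitz on all of $A$. As $F(x)\subseteq G(x)$ for $s\le6R$, we have $\dist(x,F(x))\ge2R/3$ everywhere. By Lemma \ref{lem-detour}, $R$ can be arbitrarily large, so the coarse fixed point property fails.
\end{proof}

We turn to continuous single-valued mappings. A {\it closed topological ray} is a closed subset homeomorphic to $[0,\infty)$. Klee \cite{Kle} used such rays to construct mappings without fixed points. They are known to be the only obstruction to the fixed point property for convex sets in normed spaces (\cite{Kle}, see also \cite{DM}), contractible polyhedra \cite{Okh}, complete $\R$-trees \cite{Kir}, and complete, locally compact, uniquely geodesic spaces \cite{LNP1}.

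We prove the same for every metrizable absolute retract, using the cut-off argument familiar from the Leray--Schauder alternative \cite{GD}. This covers all spaces that are nonpositively curved in the sense of Busemann, and in particular all $\CAT(0)$ spaces. Indeed, such a space is contractible, and so is every nonempty finite intersection of open balls in it. These two facts make it an absolute retract (see \cite[Section 2]{Nie}).

\begin{theorem}\label{thm-ray}
A metrizable absolute retract $X$ has the fixed point property for continuous mappings if and only if it contains no closed topological ray.
\end{theorem}

\begin{proof}
By the Tietze theorem a closed topological ray is a retract of $X$, so its presence excludes the fixed point property. Conversely, let $f:X\to X$ be continuous without fixed points. Embed $X$ as a closed subset of a normed space $E$ with $0\in X$, and let $r:E\to X$ be a retraction.

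Each $x\in X$ has an open neighborhood $U_x$ in $X$ such that $f(U_x)$ lies in a ball $B_x$ of $E$ with $r(B_x)\cap U_x=\emptyset$. Take a locally finite open star refinement $(V_j)$ of $(U_x)$, points $x_j\in V_j$, and a partition of unity $(\varphi_j)$ subordinate to $(V_j)$. Define $g:X\to E$ by $g(y)=\sum_j\varphi_j(y)f(x_j)$. The sets $V_j$ containing a given $y$ all lie in one $U_x$, so $g(y)\in B_x$. Hence
\begin{equation}\label{eq-nofix}
r(g(y))\ne y\quad\text{for all }y\in X.
\end{equation}
Moreover, each compact subset of $X$ has a neighborhood that $g$ maps into the convex hull of a finite set. Consequently, the closed set
\[Y=\{y\in X:\ y=r(tg(y))\text{ for some }t\in[0,1]\}\]
is locally compact. Let $C$ be the connected component of $0$ in $Y$.

We claim that $C$ is not compact. Otherwise, being a compact component of a locally compact Hausdorff space, it lies in a compact set $S\subseteq Y$ that is open in $Y$. Choose an open set $O\subseteq X$ such that $O\cap Y=S$ and $g(O)$ lies in the convex hull of a finite set. Let $\mu:X\to[0,1]$ be continuous, equal to $1$ on $S$ and to $0$ outside $O$. The mapping $x\mapsto\mu(r(x))g(r(x))$ sends $E$ into a polytope, so it has a fixed point $x$ by Brouwer's theorem. Then $y=r(x)$ satisfies $y=r(\mu(y)g(y))$, and so $y\in Y$. If $y\notin O$, then $y=0\in O$, which is absurd. Thus $y\in S$ and $\mu(y)=1$, contrary to \eqref{eq-nofix}. This proves the claim.

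Since $C$ is closed and locally compact, $X$ has a locally finite open cover $(O_j)$ with each $\overline{O_j}\cap C$ compact. Shrink it to a closed cover $(Z_j)$. As $X$ is locally path connected, $Z_j\cap C$ is covered by finitely many path components of $O_j$, each of which meets $C$. All these components form a locally finite family $\mathcal W$ of open sets. Call two members adjacent if they share a point of $C$. The resulting graph is connected because $C$ is connected. Since each $W\cap C$ is relatively compact and $C$ is not compact, the graph is locally finite and infinite. K\"onig's lemma gives distinct $W_0,W_1,\ldots\in\mathcal W$ and points $y_n\in W_n\cap W_{n+1}$.

Join $y_n$ to $y_{n+1}$ by a possibly degenerate topological arc $\alpha_n\subseteq W_{n+1}$. The family $(\alpha_n)$ is locally finite. Put $n_0=0$, and let $n_{k+1}$ be the largest $n$ for which $\alpha_n$ meets $\alpha_{n_k}$. Among the arcs $\alpha_{n_k}$, only consecutive ones meet. Starting at $y_0$, follow $\alpha_{n_0}$ until it first meets $\alpha_{n_1}$, then follow $\alpha_{n_1}$ towards $\alpha_{n_2}$ until it first meets that arc, and so on. This traces a locally finite union of arcs placed end to end with no other intersections, which is a closed topological ray.
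\end{proof}

\section{The Lion-Man game and hyperbolic sets}\label{sec-game}

A game with step size $D>0$ consists of two sequences $(L_i)$ and $(M_i)$ in $A$ such that, with $D_i=d(L_i,M_i)$,
\[L_{i+1}\in[L_i,M_i],\qquad d(L_i,L_{i+1})=\min\{D,D_i\},\qquad d(M_i,M_{i+1})\le D.\]
The lion {\it always wins} if $d(L_{i+1},M_i)\to0$ in every game, for every $D$. If $D_i\ge D$, then $D_{i+1}\le D_i$, and if $D_i\le D$, then $D_{i+1}\le D$. So the man wins exactly when $(D_i)$ is nonincreasing with limit $D^*>D$.

We begin with an example which shows that no two of the three conditions in \cite[Theorem 1.1]{LNP1} remain equivalent in complete $\CAT(0)$ spaces.

\begin{example}\label{ex}
In the closed unit ball of $\ell_2$ the lion always wins \cite{KLN}, although the ball is not compact and lacks the fixed point property for continuous mappings.

Now let $W$ be obtained by gluing closed Euclidean discs of radii $1,2,3,\dots$ at their centers. This is a complete, noncompact $\CAT(0)$ space. A topological ray visits the common center at most once, so it has a tail in one compact disc and cannot be closed. By Theorem \ref{thm-ray}, every continuous self-mapping of $W$ has a fixed point. However, $W$ is not hyperbolic, so by the next theorem the man can win in $W$. In particular, set-valued mappings cannot be replaced by single-valued ones in Theorem \ref{main}.
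\end{example}

\begin{theorem}\label{thm-game}
Let $A$ be a geodesic space.
\begin{itemize}
\item[(1)] Suppose that $A$ is uniformly uniquely geodesic at some scale $b$. If $A$ is not hyperbolic, or is hyperbolic with nonempty boundary, then for every $D\in(0,b/2]$ there is a game with $D_i\ge3D/2$ for all $i$.
\item[(2)] Suppose that $A$ has the uniform betweenness property. If $A$ is hyperbolic with empty boundary, then the lion always wins.
\end{itemize}
\end{theorem}

Part (1) rests on three lemmas. By rescaling the metric, we assume in these lemmas that $D=1$ and that $A$ is uniformly uniquely geodesic at scale $2$.

\begin{lemma}\label{lem-close}
For every $\eta>0$ there is $C\ge1$ with the following property. If $\pi:[0,l]\to A$ is a path with $l\le2$, and $\gamma:[0,l-e]\to A$ is the geodesic from $\pi(0)$ to $\pi(l)$, then
\[d(\pi(t),\gamma(t))\le\eta+Ce\quad\text{for all }t\in[0,l-e].\]
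\end{lemma}

\begin{proof}
Take the number $\theta$ that corresponds to $\eta/2$, and put $C=\max\{1,4/\theta\}$. If $e>\theta$, then $d(\pi(t),\gamma(t))\le4\le Ce$. If $e\le\theta$, then $d(\pi(t),\gamma(t'))\le\eta/2$ for some $t'$. Since $t-e\le d(\pi(0),\pi(t))\le t$, we have $|t-t'|\le e+\eta/2$, and the estimate follows.
\end{proof}

We will apply this as follows. Suppose that the man follows a path $c$, so that $M_i=c(i)$, and that $1<D_i\le2$. Put $e_i=D_i-D_{i+1}\ge0$, and let $\pi_i$ be the segment $[L_{i+1},M_i]$ followed by $c|_{[i,i+1]}$. Then $\pi_i$ has length $D_i$, and the geodesic $[L_{i+1},M_{i+1}]$ joining its endpoints has length $D_i-e_i$.

For $a>1$ and $H\in A$, we say that a position $(L,M)$ has {\it lead $a$ towards} $H$ if
\[d(L,M)\le2\quad\text{and}\quad d(L,H)-d(M,H)\ge a.\]
This implies $d(L,M)\ge a$. The man keeps this lead for as long as he takes unit steps along a geodesic to $H$. The key lemma says that he can change his target at an arbitrarily small cost, provided that there is enough room.

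\begin{lemma}\label{lem-turn}
For all $K\ge1$ and $\eps\in(0,1)$ there is $R_0(K,\eps)\ge1$ such that the following holds for $R\ge R_0(K,\eps)$. Let $(L,M)$ have lead $a>1+\eps$ towards $H$, let $H'\in A$, and let $\Gamma$ be a path of length at most $KR$ such that
\begin{itemize}
\item[(a)] $\Gamma$ begins with the initial part $\sigma:[0,R]\to A$ of a geodesic from $M$ to $H$, and the rest of $\Gamma$ misses $B(M,R)$;
\item[(b)] $R\le\dist(H',\Gamma)\le d(M,H')-R$.
\end{itemize}
Then, in a positive finite number of moves, the man can reach a position which has lead $a-\eps$ towards $H'$ and in which he is within distance $R$ of $\Gamma$.
\end{lemma}

\begin{proof}
Put $\Lambda=4K+5$ and $\tau=\eps/(60\Lambda)$. Choose $\eta>0$ with
\begin{equation}\label{eq-eta}
\Lambda\eta+2(K+2)\Lambda\eta/\tau\le\eps/3,
\end{equation}
and let $C$ be given by Lemma \ref{lem-close}. Write $w=\tau R$ and $\lambda=(\Lambda-1)/w$. Take $R_0$ so large that $R\ge R_0$ implies
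\begin{equation}\label{eq-R}
9\lambda+4C\lambda+10\Lambda C/R\le\eps/3.
\end{equation}
In particular, $\lambda\le1\le w$ and $\Lambda w\le R/60$.

We introduce a weight that makes it cheap to travel near $\Gamma$:
\[\omega(x)=\min\{1+\lambda\dist(x,\Gamma),\,\Lambda\}.\]
This function is $\lambda$-Lipschitz, equals $1$ on $\Gamma$, and equals $\Lambda$ exactly where $\dist(x,\Gamma)\ge w$. For a path $c$, let $\ell(c)=\int\omega(c(t))\,dt$. Let $u(x)$ be the infimum of $\ell(c)$ over all paths from $x$ to $H'$. Then $u(H')=0$, and $|u(x)-u(y)|\le\ell(c)$ whenever $c$ joins $x$ to $y$. In particular, $u$ is $\Lambda$-Lipschitz. A path $c$ from a point $x\in\Gamma$ to $H'$ will be called {\it efficient} if $\ell(c)\le u(x)+\lambda$. The man will run along $\sigma$ until a suitable moment, and then follow an efficient path.

\medskip
{\it Step 1: efficient paths.} Put $m=\dist(H',\Gamma)$. By moving along $\Gamma$ to a point nearest to $H'$, we see that $u\le KR+\Lambda m$ on $\Gamma$. Let $c:[0,l]\to A$ be efficient, and let $T$ be the last time at which $\dist(c(T),\Gamma)\le w$. Since $m>w$, we have $\omega=\Lambda$ on $c([T,l])$ and $l-T\ge m-w$. From
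\[\ell(c|_{[0,T]})+\Lambda(l-T)\le KR+\Lambda m+1\]
we obtain
\begin{equation}\label{eq-exit}
T\le\ell(c|_{[0,T]})\le KR+\Lambda w+1\le(K+1)R,\qquad l-T\le m+R/4.
\end{equation}

\medskip
{\it Step 2: the beginning of $\sigma$ is almost optimal.} The function $g(s)=u(\sigma(s))+s$ is nondecreasing on $[0,R]$ because $\omega=1$ on $\sigma$. We show that
\begin{equation}\label{eq-g}
g(R/4)-g(0)\le2\Lambda w.
\end{equation}
Take an efficient path $c$ starting at $M$. By (b) and \eqref{eq-exit}, $d(M,c(T))\ge3R/4$. So the set of $s\in[0,T]$ with $R/2\le d(M,c(s))\le3R/4$ has measure at least $R/4$. By \eqref{eq-exit}, it contains some $s$ with $\omega(c(s))\le4(K+1)<\Lambda$. Hence $c(s)$ is at distance less than $w$ from a point of $\Gamma$. That point lies in $B(M,R)$, so by (a) it equals $\sigma(t)$ for some $t$, and $R/4\le t\le s+w$. Now
\[u(\sigma(t))\le\Lambda w+\ell(c|_{[s,l]})\le\Lambda w+u(M)+1-s.\]
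Thus $g(t)-g(0)\le\Lambda w+1+w\le2\Lambda w$, which proves \eqref{eq-g}.

\medskip
{\it Step 3: the moment to leave $\sigma$.} Consider the play with $L_0=L$ and $M_i=\sigma(i)$ for $0\le i\le R/4$. Throughout this play, $a\le D_i\le2$, so the $e_i$ have sum at most $1$. There are at least $R/10$ even integers $j\in[2,R/4]$. By \eqref{eq-g}, one of them satisfies
\begin{equation}\label{eq-j}
\Lambda Ce_{j-2}+g(j)-g(j-2)\le\frac{10}{R}(\Lambda C+2\Lambda w)=\frac{10\Lambda C}{R}+\frac\eps3.
\end{equation}
Apply Lemma \ref{lem-close} to $\pi_{j-2}$ at $t=1$. The point of $[L_{j-1},M_{j-1}]$ with parameter $1$ is $L_j$, and $\pi_{j-2}(1)=\sigma(j-D_{j-2})$. Therefore
\begin{align*}
u(L_j)&\ge u(\sigma(j-D_{j-2}))-\Lambda(\eta+Ce_{j-2})\\
&\ge u(M_j)+D_j-\big(g(j)-g(j-2)\big)-\Lambda(\eta+Ce_{j-2}),
\end{align*}
where we used $D_j\le D_{j-2}\le2$ and the monotonicity of $g$. Also, $\ell([L_j,M_j])\le D_j+4\lambda$ because $\omega(M_j)=1$. Let $c:[0,l]\to A$ now be an efficient path starting at $M_j$. By \eqref{eq-j},
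\begin{equation}\label{eq-E0}
\ell([L_j,M_j])+\ell(c)-u(L_j)\le5\lambda+\Lambda\eta+\frac{10\Lambda C}{R}+\frac\eps3.
\end{equation}

\medskip
{\it Step 4: following $c$.} The man makes $j$ moves along $\sigma$, after which we restart the numbering at $0$. Let $T$ be the time associated with $c$ in Step 1, and put $N=\lceil T\rceil$. Then $1\le N\le l$ and $N\le(K+2)R$. The man plays $M_i=c(i)$ for $0\le i\le N$. Put
\[E_i=\ell([L_i,M_i])+\ell(c|_{[i,l]})-u(L_i).\]
By the definition of $u$ we have $E_i\ge0$, and $E_0$ is the left-hand side of \eqref{eq-E0}.

Suppose that $i<N$ and $D_0,\dots,D_i>1$. Since $\omega$ is $\lambda$-Lipschitz and at least $1$, Lemma \ref{lem-close} gives
\[\ell([L_{i+1},M_{i+1}])\le\ell(\pi_i)-e_i+2\lambda(\eta+Ce_i).\]
Together with $u(L_i)\le\ell([L_i,L_{i+1}])+u(L_{i+1})$, this yields $E_{i+1}\le E_i-e_i+2\lambda(\eta+Ce_i)$, that is,
\[D_{i+1}-E_{i+1}\ge D_i-E_i-2\lambda(\eta+Ce_i).\]
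We add these inequalities for the indices $0,\dots,i$, noting that $e_0+\dots+e_i\le2$ and $\lambda N\le(K+2)\Lambda/\tau$. By \eqref{eq-E0}, \eqref{eq-eta} and \eqref{eq-R},
\begin{equation}\label{eq-lead}
D_{i+1}-E_{i+1}\ge a-E_0-\frac{2(K+2)\Lambda\eta}{\tau}-4C\lambda\ge a-\eps+4\lambda.
\end{equation}
In particular $D_{i+1}>1$. By induction, \eqref{eq-lead} holds for all $i<N$.

Finally, $\omega=\Lambda$ on $c([N,l])$, so $\omega\ge\Lambda-2\lambda$ on $[L_N,M_N]$. As $u(L_N)\le\Lambda d(L_N,H')$,
\[E_N+4\lambda\ge\Lambda\big(D_N+d(M_N,H')-d(L_N,H')\big)\ge D_N+d(M_N,H')-d(L_N,H').\]
With \eqref{eq-lead}, this gives $d(L_N,H')-d(M_N,H')\ge a-\eps$. Moreover, $D_N\le2$ and $\dist(M_N,\Gamma)\le w+1\le R$.
\end{proof}

Near a large detour, two such changes of target allow the man to head for any distant point, even one that lies behind the lion.

\begin{lemma}\label{lem-uturn}
Let $\eps\in(0,1)$, and let $(\sigma,\beta)$ be a detour with center $p$ and radius $\rho\ge30R_0(2100,\eps)$. Suppose that $(L,M)$ has lead $a>1+2\eps$ towards $p$, that $d(M,p)\ge\rho/2$, and that $d(p,H')\ge100\rho$. Then, in a positive finite number of moves, the man can reach a position which has lead $a-2\eps$ towards $H'$ and in which he is within distance $100\rho$ of $p$.
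\end{lemma}

\begin{proof}
We use Lemma \ref{lem-turn} twice, with $K=2100$ and $R=\rho/30$.

The man first runs towards $p$ until he reaches a point $M'$ with $2R\le d(M',p)\le3R$. The ball $B(M',R)$ cannot contain both $\sigma(s)$ and $\sigma(-s')$ with $s,s'\ge0$, since this would give $s,s'>R$ and $s+s'<2R$. Reversing the detour if necessary, we assume that the ball misses $\sigma([0,\rho])$. Put $q=\sigma(\rho)$, and let $\Gamma$ be $[M',p]$ followed by $\sigma|_{[0,4R]}$. Then $\dist(q,\Gamma)=26R\le d(M',q)-R$. By Lemma \ref{lem-turn}, the man obtains lead $a-\eps$ towards $q$ at a point $M''$ with $d(M'',p)\le5R$. Note that $25R\le d(M'',q)\le35R$.

Let $\xi$ be the initial part of length $2\rho$ of $[q,H']$, and let $z$ be its endpoint. Then $d(z,H')\le d(p,H')-\rho$. A path of length at most $70\rho=KR$ that starts within $20R$ of $p$ stays within $71\rho$ of $p$. If it also ends at $z$, then it satisfies condition (b) of Lemma \ref{lem-turn} for the target $H'$. So it is enough to find such a path which satisfies (a) for the target $q$.

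If $\xi$ misses $B(M'',R)$, take $[M'',q]$ followed by $\xi$. Otherwise, choose $v\in\xi\cap B(M'',R)$, so that $d(v,p)\le6R$. The man makes $\lceil14R\rceil$ further moves towards $q$ and arrives at a point $M'''$ with
\[d(M''',p)\le20R,\qquad10R\le d(M''',q)\le21R.\]
Take the path formed successively by $[M''',q]$, $\beta$, $\sigma|_{[-\rho,0]}$, $[p,v]$, and the part of $\xi$ from $v$ to $z$. Its length is at most $21R+66\rho+\rho+6R+2\rho\le70\rho$. The ball $B(M''',R)$ is contained in $B(p,\rho)\cap B(q,22R)$. It therefore misses $\beta$, and it misses the last three pieces because they are at distance at least $24R$ from $q$. Thus (a) holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-game}]
(1) Rescale so that $D=1$, and put $\eps_k=2^{-k-2}$ for $k\ge1$. Note that $\sum_k2\eps_k=1/2$. It suffices to construct a game in which $D_i\ge3/2$ for infinitely many $i$, since $(D_i)$ is then nonincreasing.

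Suppose that $A$ is not hyperbolic. By Lemma \ref{lem-detour}, we can successively choose detours $(\sigma_k,\beta_k)$ with centers $p_k$ and radii $\rho_k$ such that
\[\rho_k\ge30R_0(2100,\eps_k),\qquad d(p_k,p_{k+1})\ge\rho_{k+1}\ge200\rho_k.\]
Start with $L_0=\sigma_1(\rho_1)$ and $M_0=\sigma_1(\rho_1-2)$. Assume that the man has lead $2-2\sum_{j<k}\eps_j$ towards $p_k$ and is at distance at least $\rho_k/2$ from $p_k$, as is the case initially with $k=1$. By Lemma \ref{lem-uturn}, he obtains lead $2-2\sum_{j\le k}\eps_j$ towards $p_{k+1}$. His distance from $p_{k+1}$ is then at least $\rho_{k+1}-100\rho_k\ge\rho_{k+1}/2$. The construction therefore continues indefinitely, and all these leads exceed $3/2$.

Suppose now that $A$ is $\delta$-hyperbolic with nonempty boundary. Put
\[R_k=\max\{R_0(2,\eps_k),2\delta\},\qquad b_k=2+3\sum_{j<k}R_j.\]
Fix $o\in A$. From a sequence converging at infinity, select points $H_k$ with $(H_k|H_{k+1})_o\ge b_{k+1}$ for all $k\ge1$. Start with $L_0=o$ and $M_0\in[o,H_1]$ at distance $2$ from $o$. Assume that the man has lead $2-\sum_{j<k}\eps_j$ towards $H_k$ at a point $M$ with $d(o,M)\le b_k$. Then $(H_k|H_{k+1})_M\ge3R_k$, so both $H_k$ and $H_{k+1}$ are at distance at least $3R_k$ from $M$. Let $\Gamma=[M,q]$ be the initial part of length $2R_k$ of $[M,H_k]$. Hyperbolicity gives $(q|H_{k+1})_M\ge2R_k-\delta$, whence
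\[R_k\le\dist(H_{k+1},\Gamma)\le d(q,H_{k+1})\le d(M,H_{k+1})-2R_k+2\delta\le d(M,H_{k+1})-R_k.\]
By Lemma \ref{lem-turn}, the man obtains lead $2-\sum_{j\le k}\eps_j$ towards $H_{k+1}$ within distance $b_k+3R_k=b_{k+1}$ of $o$. Again the construction continues indefinitely.

\medskip
(2) Let $A$ be $\delta$-hyperbolic, and suppose that the man wins some game, so that $D_i$ decreases to $D^*>D$. Following the betweenness argument of \cite{LNP1,KLN}, we prove by induction on $k\ge0$ that
\begin{equation}\label{eq-straight}
\lim_{i\to\infty}d(L_i,L_{i+k})=kD,\qquad\lim_{i\to\infty}d(L_i,M_{i+k})=kD+D^*.
\end{equation}
This is clear for $k=0$. Assume it for $k$, and put $x_i=L_i$, $y_i=L_{i+k+1}$, $z_i=M_{i+k}$ and $w_i=M_{i+k+1}$. Then
\[d(x_i,z_i)\to kD+D^*,\qquad d(y_i,z_i)\to D^*-D,\qquad d(y_i,w_i)\to D^*.\]
Since $d(x_i,y_i)\le(k+1)D$ and $d(z_i,w_i)\le D$, the triangle inequality gives
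\[d(x_i,y_i)\to(k+1)D,\qquad d(z_i,w_i)\to D,\qquad\liminf_{i\to\infty}d(x_i,w_i)\ge D^*-D.\]
So the six mutual distances are bounded and eventually bounded away from $0$, while $(x_i|z_i)_{y_i}\to0$ and $(y_i|w_i)_{z_i}\to0$. Uniform betweenness yields $(x_i|w_i)_{z_i}\to0$, that is, $d(x_i,w_i)\to(k+1)D+D^*$. This proves \eqref{eq-straight}.

Fix $k$ with $kD>3\delta+3$. By \eqref{eq-straight} for $k$ and $2k$, if $i$ is large, then $(L_{i+nk})_{n\ge0}$ satisfies the hypotheses of Lemma \ref{lem-chain} with $C=1$. Hence the boundary of $A$ is not empty.
\end{proof}

Theorem \ref{main} follows by combining Theorems \ref{thm-coarse} and \ref{thm-game}. We record what it says in two classical settings.

\begin{corollary}
The lion always wins in a complete $\CAT(0)$ space $A$ if and only if $A$ is hyperbolic and contains no geodesic ray. In that case, every nonexpansive self-mapping of $A$ has a fixed point.
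\end{corollary}

\begin{proof}
If the lion always wins, then $A$ is hyperbolic with empty boundary by Theorem \ref{main}, so it contains no geodesic ray. The remaining assertions follow from \cite[Theorem 4.3]{LNP2}, stated in the introduction.
\end{proof}

Thus, in every complete $\CAT(0)$ space, the success of the lion implies the fixed point property for nonexpansive mappings. The space $W$ of Example \ref{ex} shows that the converse is false.

Ray \cite{Ray} proved that a closed convex subset of a Hilbert space has the fixed point property for nonexpansive mappings only if it is bounded. For the game, the corresponding statement holds in every uniformly convex space.

\begin{corollary}
The lion always wins in a convex subset $A$ of a uniformly convex normed space if and only if $A$ is bounded.
\end{corollary}

\begin{proof}
By Theorem \ref{main}, it suffices to find a sequence converging at infinity when $A$ is unbounded and its triangles are $\Delta$-slim. Assume $0\in A$, and choose unit vectors $v_n$ with $nv_n\in A$. For $m\ge n$, the midpoint of $[nv_n,nv_m]$ is within $\Delta$ of $[0,nv_n]\cup[0,nv_m]$. So one of $v_n,v_m$ is within $2\Delta/n$ of a real multiple of the other, and therefore
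\[\min\{\|v_n-v_m\|,\|v_n+v_m\|\}\le4\Delta/n.\]
Fix $n_0>16\Delta$. Infinitely many $v_n$ with $n\ge n_0$ lie within $1/4$ of the same one of the vectors $\pm v_{n_0}$. For two such indices $m\ge n$ we have $\|v_n+v_m\|\ge3/2$, so $\|v_n-v_m\|\le4\Delta/n$. Hence $\|nv_n-mv_m\|\le m-n+4\Delta$, that is, $(nv_n|mv_m)_0\ge n-2\Delta$.
\end{proof}

The outcome of a single game depends on arbitrarily small losses of distance. Nevertheless, condition (i) of Theorem \ref{main} shows that, among the spaces covered by that theorem, the success of the lion is a quasi-isometry invariant. We have not determined how far the local uniqueness assumption in Theorem \ref{thm-game}(1) can be weakened.

\end{document}
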